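# Generalized Linear Bandits: The Case of Population Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized linear bandits in which an arm is a known population of covariate vectors and the reward comes from an unobserved member of that population. With a linear link, each population can be replaced by its centroid at no cost. We show that with the logistic link the minimax regret is of a different order. When covariates and parameter lie in the unit ball of $\mathbb R^d$, it is $T^{1-\Theta(1/\log(ed/\log T))}$ for $d\ge\log T$, and $\sqrt T(\log T)^{d/2+O(1)}$ for fixed $d$. For populations of small radius $r$, it alternates between linear phases of slope $r^2,r^3,\dots$ and square-root phases with growing powers of $d$. If one assumes only that all linear predictors lie in $[-1,1]$, every policy can be forced to incur a constant regret per round for $\exp(\Omega(d^{1/6}))$ rounds. Finally, a regret bound of the form $\mathrm{poly}(d)\,T^{1-c}$ exists if and only if the link is a polynomial.

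**Keywords:** generalized linear bandits, logistic bandits, aggregated feedback, context distributions, minimax regret.

## 1 Introduction

In the generalized linear bandit of Filippi, Cappé, Garivier and Szepesvári [1], an arm is a known vector $x\in\mathbb R^d$ with mean reward $\mu(x'\theta_*)$, where the prime denotes transposition. The main conclusion of [1] is that the regret is of order $d\sqrt T$ however many arms there are, up to logarithms and the ratio $k_\mu/c_\mu$ of the largest to the smallest slope of $\mu$. Later work refined the dependence on these slopes for the logistic link [2, 3, 4].

In applications, the regression model often describes individuals while decisions concern groups, such as a region, an audience segment or a cluster of items. The first experiment of [1] is of this kind. Its arms are clusters of forest cells, a reward is the label of one cell, and the algorithm is given the centroids. Even if individuals follow a logistic model exactly, centroids do not, because averaging does not commute with $\mu$. The natural remedy is to give the agent the whole distribution of each cluster. The model is then well specified and still has $d$ parameters. We ask whether the conclusion of [1] remains true for it.

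Kirschner and Krause [5] introduced bandits in which only the distribution of the context is known, and treated linear and kernel models by averaging the features. Aggregated feedback for Gaussian processes is studied in [6]. On the negative side, rectified linear rewards are exponentially hard to optimize [7], and the sum of two piecewise linear rewards can hide such a function [8]. These constructions rely on a kink. Rewards that vanish to order $p$ at the origin are known to cost about $d^p$ samples [9, 10]. The logistic link on $[-1,1]$ has neither defect: it is analytic, and its slope varies by less than 30%. To our knowledge, no lower bound beyond the usual $d\sqrt T$ was known for it in the population model.

Our first contribution is a set of upper and lower bounds that describe the minimax regret as a function of the dimension, the horizon and the Euclidean radius of the populations. With the usual normalization, reaching average regret $\varepsilon$ in high dimension takes $d^{\Theta(\log(1/\varepsilon))}$ rounds. Our second contribution is to show that the slope ratio, which controls the analysis of [1], no longer controls the problem. Without a bound on Euclidean norms, even a constant $\varepsilon$ takes $\exp(d^{\Theta(1)})$ rounds. Our third contribution is to identify the links that admit guarantees polynomial in $d$ and $1/\varepsilon$: they are exactly the polynomials.

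Section 2 defines the model and Section 3 the algorithm. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 Population Arms, Generalized Linear Rewards

The agent knows a link $\mu$, a compact convex set $\Theta\subset\mathbb R^d$ containing $\theta_*$, and a bounded covariate set $\mathcal X\subset\mathbb R^d$. An *arm* is a probability distribution $P$ on $\mathcal X$. Its centroid is denoted by $\bar x_P$.

At time $t$ the agent is shown a finite set $\mathsf A_t$ of arms and selects $P_t\in\mathsf A_t$. An individual $X_t\sim P_t$ is drawn and produces a Bernoulli reward $R_t$ with mean $\mu(X_t'\theta_*)$. Only $R_t$ is observed. Given the past and $P_t$, it is therefore Bernoulli with mean $f_{\theta_*}(P_t)$, where

$$f_\theta(P)=\int\mu(x'\theta)\,P(dx).$$

The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{P\in\mathsf A_t}f_{\theta_*}(P)-f_{\theta_*}(P_t)\Big).$$

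The arms are *fixed* if $\mathsf A_t$ is one set, independent of $t$ and $\theta_*$. They are *changing* if the environment may choose $\mathsf A_t$ from $\theta_*$ and the past, as in [16]. Fixed arms that are point masses give the model of [1].

Except in Theorem 5, the link is $\mu(z)=e^z/(1+e^z)$. We take $d\ge4$ and $T\ge2$, and write

$$D_m=\binom{d+m}{m}$$

for the dimension of the space of polynomials of degree at most $m$ in $d$ variables. The letters $c,C$ denote positive universal constants, and $c_m,C_m,d_m$ denote positive constants depending only on $m$. Their values may change from line to line.

## 3 The Algorithm

We use optimistic least squares in the form proposed by Russo and Van Roy [11]. Let $B\ge1$ bound $|x'\theta|$ on $\mathcal X\times\Theta$, let $k_\mu$ be the Lipschitz constant of $\mu$, and set

$$\beta=3+d\log(1+2k_\mu BT)+\log(1/\delta).$$

**Algorithm 1.** For $t=1,\dots,T$:

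1. Let $L_t(\theta)=\sum_{s<t}(R_s-f_\theta(P_s))^2$.
2. Let $\mathcal C_t=\{\theta\in\Theta:L_t(\theta)\le\min_\Theta L_t+\beta\}$.
3. Choose $(P_t,\theta_t)$ maximizing $f_\theta(P)$ over $\mathsf A_t\times\mathcal C_t$, and play $P_t$.

These optimization problems are not convex, and we make no claim about computation. The algorithm uses neither the radius of the populations nor the degree $m$ that appears in its analysis.

### 3.1 Discussion

**Using centroids.** Replacing a population of radius $r$ by its centroid changes its mean by $O(r^2)$. Treated as arbitrary misspecification, such an error can cost $\sqrt d\,r^2$ per round, up to logarithms [12]. Theorem 1(a) with $m=1$ removes the factor $\sqrt d$, and larger $m$ reduces the error further once $T$ is large enough.

**Using kernels.** When $\mathcal X$ and $\Theta$ lie in the unit ball, $f_\theta(P)$ is linear in a kernel mean embedding of $P$, and the approach of [5] applies. Theorem 1(b) is close to what kernel analyses give; what is new in that case is the lower bound. For longer centroids, the Taylor series of $\mu$ at the origin can diverge. Theorem 1(a) handles them by expanding the *level sets* of $\theta\mapsto f_\theta(P)$.

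**Observing the individual.** If $X_t$ were revealed after each round, the usual confidence ellipsoids could be built from $X_1,X_2,\dots$. The lower bounds below are due to its being hidden.

## 4 Theoretical analysis

### 4.1 Regret Bounds

**Assumption 1.** *For all $x\in\mathcal X$ and $\theta\in\Theta$, $|x'\theta|\le B$.*

We set $k_\mu=1/4$ and $c_\mu=\dot\mu(B+1)$.

**Assumption 2.** *The set $\Theta$ is the unit ball, and every arm $P$ is supported within Euclidean distance $r>0$ of $\bar x_P$.*

**Theorem 1 (Upper Bounds).** *Under Assumption 1, for fixed or changing arms, Algorithm 1 satisfies the following with probability at least $1-\delta$, simultaneously for all $m\ge1$.*

*(a) If Assumption 2 holds with $r\le1/20$, then*

$$\mathrm{Regret}_T\le C\frac{k_\mu}{c_\mu}\sqrt{\beta D_mT\log(2BT)}+(10r)^{m+1}T.$$

*(b) If $\mathcal X$ and $\Theta$ lie in the unit ball, then*

$$\mathrm{Regret}_T\le C\sqrt{\beta D_mT\log T}+2\cdot3^{-m}T.$$

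*(c) If $B=1$, then*

$$\mathrm{Regret}_T\le C\sqrt{\beta D_mT(d+\log T)}+3\cdot2^{d/2-m}T.$$

### 4.2 Lower Bounds and Minimax Rates

The trade-off between $D_m$ and a geometrically decreasing linear term cannot be avoided.

**Theorem 2 (Fixed Arms).** *Let $m$ be odd, $0<r\le1$, and let $\Theta$ be the unit ball. For every $T$ there is a fixed finite set of arms, supported on $\{\|x\|\le r/2\}$, on which every policy satisfies*

$$\sup_{\theta_*\in\Theta}\mathbb E\,\mathrm{Regret}_T\ge c\min\left\{(cr)^mT,\ \sqrt{T\tbinom{d+m-2}{m}}\right\}.$$

The binomial coefficient is at least $D_m/(m+1)^2$. The proof uses sums of sigmoids signed by a parity, a device known from statistical query lower bounds [14].

**Corollary 1 (Unit Ball).** *Let $\mathcal R$ be the minimax expected regret, for the worst arm sets, when $\mathcal X$ and $\Theta$ are the unit ball. The arms may be either fixed or changing. Put $\ell=\log T$ and $\Lambda=\log(ed/\ell)$. Then*

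$$c\,T^{1-C/\Lambda}\le\mathcal R\le C\,T^{1-c/\Lambda}\qquad\text{if }d\ge\ell,$$

$$c\sqrt T\,(1+\ell/d)^{cd}\le\mathcal R\le C\sqrt T\,(1+\ell/d)^{Cd}\qquad\text{if }d\le\ell.$$

*For fixed $d$, $\mathcal R$ lies between constant multiples of $\sqrt T\,\ell^{d/2-1}$ and $\sqrt T\,\ell^{d/2+1}$.*

Theorem 1 has an additional factor $\sqrt d$, which comes from $\beta$. With changing arms this factor is also necessary.

**Theorem 3 (Changing Arms).** *Let $m$ be odd or equal to 2, $0<r\le1$ and $d\ge d_m$. For every $T$ and every policy, there is an environment with changing arms, satisfying Assumptions 1–2 with $B=1$, in which*

$$\mathbb E\,\mathrm{Regret}_T\ge c_m\min\big\{r^mT,\ d^{(m+1)/2}\sqrt T\big\}.$$

In the proof, the environment discloses just enough information to keep the posterior sub-Gaussian. This is inspired by the density-restoring partitions of [15].

**Corollary 2 (Small Populations).** *Let $m=2$ or let $m\ge3$ be odd. Let $r\le1/20$, $B=1$ and $d\ge d_m$. Within a factor $C_m\log T$, the minimax expected regret with changing arms under Assumptions 1–2 equals*

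$$\begin{cases}r^mT&\text{if }\ d^mr^{-2m}\le T\le d^{m+1}r^{-2m},\\[2pt] d^{(m+1)/2}\sqrt T&\text{if }\ d^{m+1}r^{-2m}\le T\le d^{m+1}r^{-2m-2}.\end{cases}$$

*For even $m\ge4$, and for fixed arms with any $m\ge2$, the same holds within a further factor $\sqrt d$.*

These intervals cover all $T\ge d^2r^{-4}$. Before that time the regret is $\tilde O(d\sqrt T)$, as for point masses. It then grows successively like $r^2T$, $d^{3/2}\sqrt T$, $r^3T$ and $d^2\sqrt T$.

### 4.3 The Role of the Assumptions

The bounds of [1] depend on the norms of the covariates only through logarithms, once the slope ratio is given. With populations, a bounded slope ratio is far from sufficient.

**Theorem 4 (Bounded Predictors).** *For all sufficiently large $d$, there are a polytope $\Theta$ and a fixed finite set of arms, each with at most $d$ atoms, satisfying Assumption 1 with $B=1$, such that every policy has*

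$$\sup_{\theta_*\in\Theta}\mathbb E\,\mathrm{Regret}_T\ge T/70\qquad\text{for all }T\le\exp(cd^{1/6}).$$

*In this example $\|\theta\|\le\sqrt3$ and $\|x\|\le Cd^{1/6}$.*

Conversely, Theorem 1(c) shows that $e^{O(d)}$ rounds suffice for any constant average regret.

The main idea is that an analytic function can reproduce a kink by means of a second branch. Near zero, a number $u$ is an analytic function of $g=u-u^2$. One part of a population can therefore use $g$ to cancel the contribution of another part that depends on $u$. The cancellation fails at $u=1$, which lies on the other branch of the parabola. Both $u$ and $g$ can be made linear in $\theta$.

The last result shows that the difficulty is not particular to the logistic link.

**Theorem 5 (Arbitrary Links).** *Let $\mu:[-1,1]\to[1/4,3/4]$ be continuous, and let $\mathcal X$ and $\Theta$ be the unit ball.*

*(a) If $\mu$ is a polynomial of degree $p\ge1$, Algorithm 1 with $\delta=1/T$ has expected regret $O(d^{(p+1)/2}\sqrt T\log T)$, with a constant depending only on $\mu$.*

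*(b) If $\mu$ is not a polynomial, then for every $m$ there is $\gamma=\gamma(\mu,m)>0$ such that the minimax regret with fixed arms is at least $\gamma T$ whenever $d\ge m+2$ and $T\le\gamma d^m$.*

*Hence a bound $O(d^aT^{1-b})$ with some $a,b>0$ is achievable if and only if $\mu$ is a polynomial.*

## 5 Conclusions

Generalized linear bandits lose their polynomial guarantees when arms are populations, even if the populations are known exactly and the link is logistic. For small populations, each further power of the radius in accuracy costs a further power of the dimension in the learning time.

Several gaps remain. The constants in the exponents of Corollary 1 are not determined. The exponent $1/6$ in Theorem 4 does not match the upper bound $e^{O(d)}$. A factor $\sqrt d$ is open in Corollary 2 for fixed arms and for even $m\ge4$. We also do not know whether logistic populations with a bounded number of atoms admit regret $\mathrm{poly}(d,\log T)\sqrt T$.

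## A Supplementary material: Proofs

Sections A.1 and A.2 collect the tools, and Section A.3 proves the theorems.

### A.1 Preliminary results

We use V. A. Markov's coefficient inequality [17]: for a real polynomial $q$ of degree at most $M$,

$$|q^{(k)}(0)|\le M^k\max_{[-1,1]}|q|.\tag{1}$$

Let $s_1,\dots,s_m$ be independent uniform signs. Conditioning them on $\prod_js_j=\sigma\in\{\pm1\}$ multiplies their probabilities by $1+\sigma\prod_js_j$. For smooth $F$ and independent uniform variables $U_j$ on $[-1,1]$,

$$\mathbb E\Big[\prod_js_j\,F\Big(h\sum_js_j\Big)\Big]=h^m\,\mathbb E\,F^{(m)}\Big(h\sum_jU_j\Big).\tag{2}$$

**Lemma 1.** *For every $k\ge1$ and real $b$, $|\mu^{(k)}(b)|\le k!\,\pi^{-k}$. Moreover, there is $b_k\in[0,1/3]$, equal to $0$ for odd $k$, such that $|\mu^{(k)}(b_k)|\ge k!\,\pi^{-k-2}$.*

*Proof.* The partial fraction expansion of $\mu$ is

$$\mu(z)=\frac12+\sum_{n=1,3,5,\dots}\Big(\frac1{z-i\pi n}+\frac1{z+i\pi n}\Big).$$

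Hence $|\mu^{(k)}(b)|\le2k!\sum_n(\pi n)^{-k-1}\le k!\,\pi^{-k}$. For odd $k$, all terms have the same sign at $0$, so $|\mu^{(k)}(0)|\ge2k!\,\pi^{-k-1}$. For even $k$, the function $\mu^{(k)}$ is odd, and Taylor's formula at $b_k=1/(k+1)$ gives

$$|\mu^{(k)}(b_k)|\ge2b_k(k+1)!\,\pi^{-k-2}-\frac{b_k^3}6(k+3)!\,\pi^{-k-3}\ge k!\,\pi^{-k-2}.\qquad\square$$

The next lemma is the classical argument of [18], with a small error allowed.

**Lemma 2.** *Consider $N\ge2$ Bernoulli arms and $N$ instances, with $p$ and all means in $[1/4,3/4]$. Suppose that in instance $j$, arm $j$ has mean within $\eta$ of $p+\varepsilon$, and every other arm has mean within $\eta$ of $p$. If $\eta\le\varepsilon\min(1/4,N^{-1/2})$ and $T\varepsilon^2\le N/120$, then every policy has expected regret at least $\varepsilon T/8$ in some instance.*

*Proof.* Let $\mathbb P_0$ be the law of the history when all means equal $p$, and let $n_j$ count the pulls of arm $j$. Since $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$ for $q\in[1/4,3/4]$,

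$$\frac1N\sum_j\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le\frac{16}3T\Big(\frac{(\varepsilon+\eta)^2}N+\eta^2\Big)\le\frac18.$$

Pinsker's and Jensen's inequalities give $N^{-1}\sum_j\mathbb E_jn_j\le T(1/N+1/4)\le3T/4$. In instance $j$, each pull of another arm costs at least $\varepsilon/2$. $\square$

### A.2 A bound on the prediction errors

The following confidence statement follows [11].

**Lemma 3.** *With probability at least $1-\delta$, for all $t\le T$, we have $\theta_*\in\mathcal C_t$, and every $\theta\in\mathcal C_t$ satisfies $\sum_{s<t}(f_\theta(P_s)-f_{\theta_*}(P_s))^2\le4\beta$.*

*Proof.* Write $\Delta_s=f_\theta(P_s)-f_{\theta_*}(P_s)$ and $\epsilon_s=R_s-f_{\theta_*}(P_s)$. For fixed $\theta$, Hoeffding's lemma shows that $\exp\sum_{s<t}(2\Delta_s\epsilon_s-\Delta_s^2/2)$ is a supermartingale.

In the seminorm $\sup_{x\in\mathcal X}|x'\theta|$, the set $\Theta$ has a $1/(k_\mu T)$-net with at most $(1+2k_\mu BT)^d$ points. Moving to the net changes each summand by at most $3/T$. Ville's inequality and a union bound therefore give, with probability at least $1-\delta$, for all $t$ and $\theta$,

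$$L_t(\theta)-L_t(\theta_*)=\sum_{s<t}(\Delta_s^2-2\Delta_s\epsilon_s)\ge\frac12\sum_{s<t}\Delta_s^2-\beta.$$

Both claims follow. $\square$

We combine this with the elliptical potential argument [19] and a splitting of the log-determinant as in [13].

**Proposition 1.** *Suppose that, for all arms $P$ and all $\theta\in\Theta$,*

$$\alpha_1|g(P,\theta)|\le|f_\theta(P)-f_{\theta_*}(P)|\le\alpha_2|g(P,\theta)|,\qquad g(P,\theta)=\sum_{k\ge0}\langle H_k(P),\phi_k(\theta)\rangle,$$

*where $0<\alpha_1\le\min(1,\alpha_2)$. Suppose that the $k$-th inner product is in dimension at most $\binom{d+k-1}k$, with $\|\phi_k(\theta)\|\le1$ and $\|H_k(P)\|\le L$. Put $\varepsilon_m^2=\sum_{j\ge1}2^j\sup_P\|H_{m+j}(P)\|^2$. On the event of Lemma 3, for every $m\ge1$,*

$$\mathrm{Regret}_T\le5\frac{\alpha_2}{\alpha_1}\sqrt{\beta D_mT\log(1+2TL^2)}+\sqrt6\,\alpha_2\varepsilon_mT.$$

*If $\|H_k(P)\|\le A\varrho^k$ for all $k\ge2$, with $\varrho\le1/2$, then $\varepsilon_m\le2A\varrho^{m+1}$.*

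The vectors $H_k(P)$ may depend on $\theta_*$, since they appear only in the analysis.

*Proof.* Let $a_t=(u_t,w_t)$, where

$$u_t=\sqrt{m+1}\,(H_k(P_t))_{k\le m},\qquad w_t=(2^{j/2}H_{m+j}(P_t))_{j\ge1}.$$

Let $b_t$ consist of the vectors $\phi_k(\theta_t)$ with the reciprocal weights. Then $\|b_t\|^2\le2$ and $\langle a_s,b_t\rangle=g(P_s,\theta_t)$.

Put $\lambda=4\beta/\alpha_1^2$ and $V_t=\lambda I+\sum_{s<t}a_sa_s'$. Lemma 3 gives $\|b_t\|_{V_t}^2\le3\lambda$. By optimism, the regret at time $t$ is at most

$$\min\{1,\alpha_2|\langle a_t,b_t\rangle|\}\le\alpha_2\sqrt{3\lambda}\,\min\{1,\|a_t\|_{V_t^{-1}}\}.$$

Let $G_u$ and $G_w$ be the $T\times T$ Gram matrices of $(u_t)$ and $(w_t)$. The determinant identity and the concavity of $\log\det$ give

$$\sum_t\min\{1,\|a_t\|_{V_t^{-1}}^2\}\le2\log\det\Big(I+\frac{G_u+G_w}\lambda\Big)\le2\log\det\Big(I+\frac{G_u}\lambda\Big)+\frac{2T\varepsilon_m^2}\lambda.$$

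The rank of $G_u$ is at most $D_m$, and $\|u_t\|^2\le(m+1)^2L^2\le2D_mL^2$. The last log-determinant is thus at most $D_m\log(1+2TL^2)$. The Cauchy–Schwarz inequality gives the regret bound. The final assertion is a geometric sum. $\square$

The next proposition expands the level sets.

**Proposition 2.** *Under Assumptions 1–2 with $r\le1/20$, the hypotheses of Proposition 1 hold with $\alpha_1=c_\mu$, $\alpha_2=k_\mu$, $L=B+1$, $A=0.07$ and $\varrho=10r$.*

*Proof.* Fix $P$. Let $Z=X-\bar x_P$ with $X\sim P$, and let $b=\mu^{-1}(f_{\theta_*}(P))\in[-B,B]$. Write

$$\frac{\mu(b+z)-\mu(b)}{\dot\mu(b)}=z+\sum_{k\ge2}a_kz^k.$$

For $|\mathrm{Im}\,z|\le1$ we have $|\ddot\mu(z)/\dot\mu(z)|=|\tanh(z/2)|\le1$. Thus $|\dot\mu(b+z)|\le e^{|z|}\dot\mu(b)$ for $|z|\le1$, and Cauchy's estimate gives $|a_k|\le e-1<2$.

Consider the series $\tau(\theta)=\sum_{k\ge0}\langle\tau_k,\theta^{\otimes k}\rangle$ with real symmetric tensors $\tau_k$, normed by

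$$\|\tau\|_*=\sum_k(10r)^{-k}\|\tau_k\|,$$

where $\|\tau_k\|$ is the Frobenius norm. They form a Banach algebra, because symmetrization does not increase that norm. Evaluation at any $\theta\in\Theta$ is a homomorphism of norm at most one. The linear form $\ell_Z(\theta)=Z'\theta$ has $\|\ell_Z\|_*\le0.1$.

On the ball $\|\tau\|_*\le0.07$, define

$$\mathcal T(\tau)=-\mathbb E\sum_{k\ge2}a_k(\tau+\ell_Z)^k.$$

Its norm is at most $2(0.17)^2/0.83<0.07$, and its Lipschitz constant is at most $2(0.83^{-2}-1)<1$. It therefore has a fixed point $\tau$. Since $\mathbb EZ=0$, the fixed point equation gives

$$\mathbb E\,\mu(b+\tau(\theta)+Z'\theta)=\mu(b)=f_{\theta_*}(P)\qquad\text{for all }\theta\in\Theta.$$

On the other hand, $f_\theta(P)=\mathbb E\,\mu(\bar x_P'\theta+Z'\theta)$. All arguments of $\mu$ lie in $[-B-1,B+1]$. By the mean value theorem, $f_\theta(P)-f_{\theta_*}(P)$ is a factor in $[c_\mu,k_\mu]$ times

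$$g(P,\theta)=\bar x_P'\theta-b-\tau(\theta).$$

This has the required form with $\phi_k(\theta)=\theta^{\otimes k}$, since $\|\bar x_P\|\le B$ and $\|\tau_k\|\le0.07(10r)^k$. $\square$

### A.3 Proof of the Main Theorems

#### A.3.1 Proof of Theorem 1

Part (a) follows from Propositions 1 and 2.

For (b) and (c), take $g(P,\theta)=f_\theta(P)-f_{\theta_*}(P)$ and $\alpha_1=\alpha_2=1$, and expand $\mu$ at zero. The constant term of $g$ has absolute value at most one. By Lemma 1, its term of degree $k\ge1$ is $\int(x'\theta)^kP(dx)$ times a coefficient of absolute value at most $\pi^{-k}$. In case (b), the identity $(x'\theta)^k=\langle x^{\otimes k},\theta^{\otimes k}\rangle$ gives $L=A=1$ and $\varrho=1/3$.

In case (c), the homogeneous polynomials of degree $k$, restricted to $\Theta$, form a space of dimension $n_k\le\binom{d+k-1}k\le2^{d+k}$. By John's theorem, this space has a Euclidean norm with $\|q\|_\infty\le\|q\|\le\sqrt{n_k}\|q\|_\infty$. Evaluation at $\theta$ is then represented by a vector $\phi_k(\theta)$ of norm at most one, and

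$$\|H_k(P)\|\le\pi^{-k}2^{(d+k)/2}\le2^{d/2}2^{-k}.$$

Apply Proposition 1 with $L=A=2^{d/2}$ and $\varrho=1/2$. $\square$

#### A.3.2 Proof of Theorem 2

*Parameters.* Put $n=d-1$ and $q=\max(1,m/n)$. There are $\binom{d+m-2}m$ vectors $\alpha$ of $n$ nonnegative integers with sum $m$. For a uniformly chosen one,

$$\mathbb E\|\alpha\|^2=m+\frac{2m(m-1)}{n+1}\le3mq.$$

Hence the set $\mathcal I$ of those with $\|\alpha\|^2\le6mq$ contains at least half of them, and $|\mathcal I|\ge2$. For $z\in\mathcal I$, let $\theta_z=2^{-1/2}(1,z/\sqrt{6mq})\in\Theta$.

*Arms.* Fix $\alpha\in\mathcal I$. For the $m$ pairs $(l,k)$ with $0\le k<\alpha_l$, put

$$h_l=\frac1{m\sqrt{q\alpha_l}},\qquad x_{l,k}=\frac{\sqrt2\,h_l}4\big(-k,\ \sqrt{6mq}\,e_l\big),$$

so that $x_{l,k}'\theta_z=h_l(z_l-k)/4$. Consider any signed sum of these vectors. Since $\sum_l\alpha_l^{3/2}\le m\sqrt{6q}$, its first coordinate is at most $\sqrt3/4$ in absolute value. Its other coordinates have squared norm at most $12/16$. The sum therefore has norm at most one.

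Arm $\alpha$ is the law of $X=w\sum s_{l,k}x_{l,k}$, with the signs conditioned on having product $\sigma$. The values of $|w|\le\rho:=r/2$ and $\sigma$ are chosen below. As $\mu-1/2$ is odd, the mean of this arm under $\theta_z$ is $1/2+\sigma\Gamma_z(w)$, where, for unconditioned signs,

$$\Gamma_z(w)=\mathbb E\Big[\prod s_{l,k}\ \mu\Big(w\sum s_{l,k}\,x_{l,k}'\theta_z\Big)\Big].$$

If $z\ne\alpha$, then $z_l<\alpha_l$ for some $l$. The sign indexed by $(l,z_l)$ does not affect the argument of $\mu$, so $\Gamma_z=0$.

*The gap.* Write $\Gamma_\alpha(w)=\sum_j\gamma_jw^j$. Lemma 1 gives $|\gamma_j|\le\pi^{-j}$. Using $k!\ge(k/e)^k$ and $\prod_l\alpha_l^{\alpha_l}\ge q^m$, we also have

$$|\gamma_m|=|\mu^{(m)}(0)|\prod_{l:\alpha_l>0}\alpha_l!\,(h_l/4)^{\alpha_l}\ge m!\,\pi^{-m-2}(4em)^{-m}\ge1000^{-m}.$$

Truncating the series at degree $M=11m$ causes an error of at most $(\rho/3)^M$ on $[-\rho,\rho]$. By (1),

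$$\max_{|w|\le\rho}|\Gamma_\alpha(w)|\ge\frac{m!}{M^m}|\gamma_m|\rho^m-(\rho/3)^M\ge\rho^m\big((11000e)^{-m}-3^{-11m}\big)\ge(cr)^m.$$

Choose $w$ attaining this maximum, and $\sigma$ making the gap positive. By mixing each arm with the point mass at $0$, we can make all gaps equal to

$$\varepsilon=\min\big\{(cr)^m,\sqrt{|\mathcal I|/(120T)}\big\}.$$

Lemma 2 with $\eta=0$ completes the proof. $\square$

#### A.3.3 Proof of Theorem 3

Put $n=d-1$. Draw $\zeta$ uniformly from $\{\pm1\}^n$ and let $\theta_*=2^{-1/2}(1,\zeta/\sqrt n)$. Consider an observer who sees everything the agent sees, together with some bits disclosed by the environment. Let $\Pi$ be the observer's current posterior, $\bar\zeta$ its mean, and $\Pi_0$ the prior. Define

$$\Psi=\mathrm{KL}(\Pi,\Pi_0)-\|\bar\zeta\|^2/4.$$

Subadditivity of entropy and Pinsker's inequality give $\mathrm{KL}(\Pi,\Pi_0)\ge\|\bar\zeta\|^2/2$. Hence $\Psi\ge\|\bar\zeta\|^2/4$. Initially $\Psi=0$.

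*Disclosures.* Before each round, the environment looks for a set $E$ with $p=\Pi(E)\in(0,1)$ and

$$\big\|\mathbb E_\Pi[\zeta\mid E]-\bar\zeta\big\|^2>4\log(e/p).$$

If there is one, it takes the first in a fixed order, discloses whether $\zeta\in E$, and repeats. This terminates, because the support of $\Pi$ shrinks each time.

A disclosure increases the expected divergence by the binary entropy of $p$, which is at most $p\log(e/p)$. It increases the expectation of $\|\bar\zeta\|^2$ by at least $4p\log(e/p)$. It therefore does not increase $\mathbb E\Psi$.

Once no such set remains, considering $E=\{v'(\zeta-\bar\zeta)\ge u\}$ shows that

$$\Pi\big(v'(\zeta-\bar\zeta)\ge u\big)\le e^{1-u^2/4}\qquad\text{for all unit vectors }v\text{ and }u>0.\tag{3}$$

*Arms.* The environment offers one arm for each $v\in\{\pm n^{-1/2}\}^n$. Let $x_v=\sqrt2\,(-v'\bar\zeta/\sqrt n,\ v)$. Then $\|x_v\|\le2$ and

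$$y_v:=x_v'\theta_*=v'(\zeta-\bar\zeta)/\sqrt n\in[-2,2].$$

For odd $m$, the arm is the law of $h(s_1+\dots+s_m)x_v$, with the product of the signs conditioned to equal the sign of $\mu^{(m)}(0)$. In this case put $p_0=1/2$. For $m=2$, the arm is uniform on the two points $(-\sqrt2/3,0)\pm hx_v$, and $p_0=\mu(-1/3)$.

If $h\le c_mr$, Assumptions 1–2 hold with $B=1$. The mean of the arm is $p_0+G(y_v)$, where

$$G(y)=h^my^m\chi(y),\qquad c_m\le\chi(y)\le C_m\quad\text{for }|y|\le2.$$

This follows from (2) and Lemma 1 for odd $m$, and from $\ddot\mu(-1/3)>0$ for $m=2$.

*Regret.* The arm set is a function of the observer's information. Given that information, the agent's choice $v$ is independent of $\zeta$. By (3), $\mathbb E_\Pi G(y_v)^2\le C_mh^{2m}n^{-m}$.

Observing the reward increases the expected divergence by its mutual information with $\zeta$, which is at most $\mathbb E_\Pi\mathrm{kl}(p_0+G(y_v),p_0)\le C_mh^{2m}n^{-m}$. It does not decrease $\mathbb E\|\bar\zeta\|^2$. Consequently, in every round,

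$$\mathbb E\|\bar\zeta\|^2\le4\,\mathbb E\Psi\le C_mTh^{2m}n^{-m}.$$

Choose $h^m=c_m\min\{r^m,\sqrt{n^{m+1}/T}\}$, with $c_m$ small enough that this is at most $n/4$.

The arm $v=\zeta/\sqrt n$ has $y_v=1-\zeta'\bar\zeta/n\ge0$ and $\mathbb Ey_v=1-\mathbb E\|\bar\zeta\|^2/n\ge3/4$. By Jensen's inequality, its expected mean exceeds $p_0$ by at least $c_mh^m$. The corresponding excess for the agent's arm is at most $C_mh^mn^{-m/2}$. For $d\ge d_m$, the regret averaged over $\zeta$ is thus at least $c_mh^mT$, and some value of $\zeta$ attains this. $\square$

#### A.3.4 Proof of Theorem 4

*Parameters.* For an integer $M\ge2$, put $\lambda=140M$, $n=48M\lambda^2$ and $N=2^M$. Take the largest $M$ with $1+n+n^2\le d$, so that $M\ge cd^{1/6}$, and set unused coordinates to zero.

Hoeffding's inequality and a union bound, applied to random sign vectors, give unit vectors $z_1,\dots,z_N\in\mathbb R^n$ with $|z_i'z_j|\le1/(4\lambda)$ for $i\ne j$. Let

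$$\theta_i=(1,\ z_i,\ z_i\otimes z_i),$$

and let $\Theta$ be the convex hull of these points.

Fix an arm $j$. The quantities $1$, $u=z_j'z_i$, $g=u-u^2$ and $y=\lambda g$ are linear forms in $\theta_i$, and we identify them with covariate vectors. If $i=j$, then $u=1$ and $g=0$. If $i\ne j$, then $|g|\le1/(2\lambda)$. In both cases $|y|\le1/2$.

*The second branch.* Let $\nu=\mu-1/2$ and

$$\varphi(g)=\frac{1-\sqrt{1-4g}}2,\qquad F(g)=\nu(\varphi(g))=\sum_{k\ge1}p_kg^k.$$

On the disc $|g|<1/4$ we have $|\varphi|\le1/2$, hence $|F|\le1$ by Lemma 1. Cauchy's estimate gives $|p_k|\le4^k$. Since $\varphi(u-u^2)=\min(u,1-u)$,

$$\nu(u)-F(g)=\begin{cases}0&\text{if }i\ne j,\\ \nu(1)&\text{if }i=j.\end{cases}\tag{4}$$

*Representing $F$ by a mixture.* Fix $1\le k\le M$. By (1), the Hahn–Banach theorem and Carathéodory's theorem, there is a signed measure $\sigma_k$ on $[-1,1]$, with at most $M+2$ atoms and total variation at most $M^k$, such that $\int q\,d\sigma_k=q^{(k)}(0)$ whenever $\deg q\le M$.

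For $|y|\le1/2$, Lemma 1 shows that $s\mapsto\nu(b_k+sy)$ is within $6^{-M}$ of its Taylor polynomial of degree $M$ on $[-1,1]$. Therefore

$$\Big|\int\nu(b_k+sy)\,\sigma_k(ds)-\mu^{(k)}(b_k)y^k\Big|\le M^k6^{-M}.$$

Define a signed measure on pairs $(b,s)$ by

$$\sigma=\sum_{k=1}^M\omega_k\,\delta_{b_k}\otimes\sigma_k,\qquad\omega_k=\frac{p_k}{\lambda^k\mu^{(k)}(b_k)}.$$

By Lemma 1, its total variation is at most

$$\sum_{k=1}^M|\omega_k|M^k\le\pi^2\sum_{k\ge1}\frac{(4\pi M/\lambda)^k}{k!}=\pi^2(e^{\pi/35}-1)<1.$$

It follows that

$$\Big|\int\nu(b+sy)\,d\sigma-F(g)\Big|\le6^{-M}+\sum_{k>M}(2/\lambda)^k\le2\cdot6^{-M}.\tag{5}$$

*Arms.* Arm $j$ puts mass $1/2$ on the form $u$. For each atom $(b,s)$ of $\sigma$, with weight $a$, it puts mass $|a|/2$ on the form $-\mathrm{sign}(a)(b+sy)$. The remaining mass goes to the zero form.

The arm has $O(M^2)\le d$ atoms, each of norm $O(M)$. All these forms are bounded by one at the points $\theta_i$, and hence on $\Theta$. Since $\nu$ is odd, the mean of the arm is

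$$\frac12+\frac12\Big(\nu(u)-\int\nu(b+sy)\,d\sigma\Big).$$

By (4) and (5), Lemma 2 applies for every $T\le N/2$, with $p=1/2$, $\eta=6^{-M}$ and $\varepsilon=\nu(1)/2\in(0.115,0.116)$. The expected regret in some instance is at least $\varepsilon T/8\ge T/70$. $\square$

#### A.3.5 Proof of Theorem 5

For (a), apply Proposition 1 as in the proof of Theorem 1(b), with $m=p$ and $\varepsilon_p=0$.

For (b), choose $b_0<1$ such that $\mu$ is not a polynomial of degree less than $m$ on $(-b_0,b_0)$. There are then arbitrarily small $h>0$, with corresponding points $|b|<b_0$, such that

$$\Gamma=\mathbb E\Big[\prod_{l=1}^ms_l\ \mu\Big(b+h\sum_ls_l\Big)\Big]\ne0.$$

Indeed, otherwise (2) would show that the mollifications of $\mu$ have vanishing $m$-th derivative inside this interval, and $\mu$ would be such a polynomial there.

Fix $\kappa\in(b_0,1)$ and put $\kappa_1=\sqrt{(1-\kappa^2)/m}$. For each $m$-element set $S\subset\{1,\dots,d-1\}$, let $\theta_S=(\kappa,\kappa_1\mathbf 1_S)$. Arm $S$ is the law of

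$$X=\Big(\frac1\kappa\Big(b+h\sum_{l\in S}\tilde s_l\Big),\ \ \frac h{\kappa_1}\sum_{l\in S}(s_l-\tilde s_l)e_l\Big).$$

Here the $\tilde s_l$ are further independent signs, and the $s_l$ are conditioned on $\prod_ls_l=\mathrm{sign}(\Gamma)$. The vector $X$ is within $O(h)$ of $(b/\kappa,0)$, with a constant independent of $d$. We can thus fix $h$, independently of $d$, so that $\|X\|\le1$.

For another $m$-element set $U$,

$$X'\theta_U=b+h\sum_{l\in S\cap U}s_l+h\sum_{l\in S\setminus U}\tilde s_l.$$

If $U\ne S$, the $m$ signs in this expression are independent, so the mean of the arm is a number $p$ that does not depend on $S$ or $U$. If $U=S$, the mean is $p+|\Gamma|$. Lemma 2 with $N=\binom{d-1}m$ proves (b). The last assertion follows by taking $T$ of order $d^m$ with $m$ large. $\square$

**Remark 1.** For the logistic link, take $b=b_m$ and $\kappa=1/\sqrt2$ in this construction. By (2) and Lemma 1, suitable $h\le c_mr$ gives any prescribed gap up to $c_mr^m$, while Assumptions 1–2 hold with $B=1$. Lemma 2 then gives the lower bound $c_m\min\{r^mT,d^{m/2}\sqrt T\}$ with fixed arms, for every $m$ and $d\ge m+2$.

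#### A.3.6 Proof of the Corollaries

We use Theorem 1 with $\delta=1/T$. In Corollary 1 we may assume that $T$ exceeds a large constant. The upper bounds come from Theorem 1(b), and the lower bounds from Theorem 2 with $r=1$. Write $N_m=\binom{d+m-2}m$.

*The case $d\ge\ell$.* Take $m=\lfloor c\ell/\Lambda\rfloor$. If $m=0$, the upper bound is trivial. Otherwise, for small $c$,

$$\log d\le\log D_m\le m\log(2ed/m)\le c\ell\,(2+\log(2/c))\le\ell/8.$$

The regret is then at most $CT^{5/8}\log T+CT^{1-c/\Lambda}$.

For the lower bound, it suffices to find an odd $m\le C(1+\ell/\Lambda)$ with $N_m\ge T$. If $\Lambda\ge4$, take the least odd $m\ge2+2\ell/\Lambda$. Then $m\le\ell$ and $N_m\ge(d/\ell)^m\ge T$. If $\Lambda<4$, take the least odd $m\ge7d$. Then $m\le C\ell$ and $N_m\ge8^{d-2}\ge T$.

*The case $d\le\ell$.* For the upper bound, take $m=\lceil\ell\rceil$ and use $D_m\le(e(1+m/d))^d$. For the lower bound, take $m$ odd and close to a small multiple of $\ell$, so that the first term in Theorem 2 is at least $T^{3/4}$. Then use

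$$N_m\ge\Big(1+\frac m{d-2}\Big)^{d-2},\qquad T\ge(1+\ell/d)^d.$$

The same choices give the bounds for fixed $d$.

For Corollary 2, apply Theorem 1(a) with degree $m-1$ on the first interval and degree $m$ on the second. The lower bounds are Theorem 3 and Remark 1. $\square$
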